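\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title{The Second-Order Term of Multiparty Equality\\ in Complete Point-to-Point Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ nodes in a complete point-to-point network holds one of $M$ values, and the nodes must test whether the values agree, using a deterministic protocol with a fixed schedule. At least $\frac n2\log M$ bits are needed. For fixed $n\ge3$, the best previous protocols exceed this by $O(\sqrt{\log M})$ bits, a term inherited from Behrend's progression-free sets. For every fixed $n\ge4$ we reduce the excess to $O((\log\log M)^2)$. We also show that it is $\Omega(\log^*M)$ for every fixed $n\ge3$.
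\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the number of bits that $n$ nodes must exchange to compute the multiparty equality (MEQ) function
\[
EQ(x_1,\dots,x_n)=\begin{cases}0&\text{if }x_1=\dots=x_n,\\ 1&\text{otherwise,}\end{cases}
\]
when node $v$ knows only $x_v\in\{1,\dots,M\}$ and each message reaches a single recipient. Logarithms are binary, and $\log^*M$ is the number of times the logarithm must be applied to $M$ to reach a value of at most $1$.

\subsection{Multiparty Equality}
In Yao's two-party model \cite{Yao}, a deterministic equality test can do no better than transmit one input. The corresponding protocol for $n$ nodes costs $(n-1)\log M$ bits. Liang and Vaidya \cite{LV} showed that this is not optimal, by solving the three-node problem with $1.840\log M+O(1)$ bits. They also proved the lower bound $\frac n2\log M$, observed that it is not attained for $n=3$ and $M\in\{4,6\}$, and asked for the complexity for general $n$ and $M$.

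The leading term has since been determined. Alon, Efremenko and Sudakov \cite{AES} give a protocol for every Hamiltonian network whose cost, for fixed $n$, is
\begin{equation}\label{eq:AES}
\tfrac n2\log M+O\bigl(\sqrt{\log M}\bigr).
\end{equation}
They attribute earlier protocols of cost $(\frac n2+o(1))\log M$ for complete networks to Brody, to Brody and H{\aa}stad, and to Alon, Moitra and Sudakov \cite{AMS}. To our knowledge the order of the error term in \eqref{eq:AES} has not been improved. The same term appears in recent work on local broadcast \cite{ER}.

\subsection{The Second-Order Term}
We call the excess over $\frac n2\log M$ the \emph{overhead}. The overhead in \eqref{eq:AES} comes from Behrend's progression-free sets \cite{Beh}, through the construction of Ruzsa and Szemer\'edi \cite{RS}. Recent improvements to these sets \cite{EHPS,ElR} affect only its constant.

We show that, for every fixed $n\ge4$, an overhead of $O((\log\log M)^2)$ suffices (Theorem~\ref{thm:upper}). For $k$-bit inputs this replaces $\sqrt k$ by $\log^2k$. No better progression-free set could give such a bound in the protocol of \cite{AES}. With a progression-free set $S\subseteq\{1,\dots,m\}$, that protocol handles at most $m|S|$ inputs and sends at least $n\log m$ bits. Kelley and Meka \cite{KM} proved $\log(m/|S|)=\Omega((\log m)^{1/12})$, so its overhead is always $\Omega((\log M)^{1/12})$.

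We also prove that the overhead is $\Omega(\log^*M)$ for every fixed $n\ge3$ (Theorem~\ref{thm:lower}). For $n=3$ this is essentially Fox's bound for triangle removal \cite{Fox}.

The upper bound uses several known ideas. The test by Euclidean norms is Behrend's. Its cost is governed by the carries of an addition, as is explicit in the protocols of Linial and Shraibman \cite{LS}. We use additive secret sharing, and the fact that a small shift rarely moves a point out of a large box, as in the construction of Fischer et al.\ \cite{FLN}. The new step is to handle the carries with the help of a fourth node. All the masks needed for this are part of the input, and checking them is a problem of the same kind and half the size.

\section{Models}\label{sec:model}
\subsection{Communication Model}
We work in the model of \cite{LV}. The nodes $1,\dots,n$ operate synchronously, and every two nodes $u,v$ are joined by a link $uv$. Only the two endpoints of a link see what is sent on it.

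\subsection{Protocol}
A protocol $P$ has a fixed schedule of steps, each with a prescribed sender and recipient. The symbol sent in a step is a function of the sender's input and the symbols it has received so far. If $S_l$ different symbols can occur in step $l$, the cost of $P$ is $C(P)=\sum_l\log S_l$.

\section{Problem Definitions}\label{sec:problem}
In the problem MEQ-AD (anyone detects), each node outputs a bit at the end of the protocol. All outputs must be $0$ if the inputs agree, and some output must be $1$ otherwise. In the problem MEQ-CD (centralized detection), node $n$ must output $EQ(x_1,\dots,x_n)$.

We write $C_{AD}(n,M)$ and $C_{CD}(n,M)$ for the least cost of solving these problems. We treat MEQ-AD first and return to MEQ-CD in Section~\ref{sec:CD}.

\section{Upper and Lower Bounds on the Complexity}\label{sec:bounds}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_1$ such that, for all $n\ge4$ and $M\ge4$,
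\[
C_{AD}(n,M)\le\frac n2\log M+c_1n^9(\log\log M)^2 .
\]
The bound is achieved in one round, with binary messages that depend only on the sender's input.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_2>0$ such that, for all $n\ge3$ and $M\ge2$,
\[
C_{AD}(n,M)\ge\frac n2\log M+\frac{c_2}{n}\log^*M-1 .
\]
\end{theorem}

Our interest is in fixed $n$, and we have not optimized the power of $n$. Theorem~\ref{thm:upper} is proved in Sections~\ref{sec:codes}--\ref{sec:general}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}.

\section{MEQ-AD Protocols as Codes}\label{sec:codes}
A \emph{labeling} $\lambda$ assigns a label $\lambda_e$ to each link $e$. The \emph{view} of node $v$ is $\lambda|_v=(\lambda_e)_{e\ni v}$. Labelings $\lambda^1,\dots,\lambda^n$ are \emph{compatible} if $\lambda^u_{uv}=\lambda^v_{uv}$ for every link $uv$. Their \emph{merge} is then the labeling $\lambda$ with $\lambda|_v=\lambda^v|_v$ for all $v$.

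A finite set $\X$ of labelings is an \emph{equality code} if any compatible $\lambda^1,\dots,\lambda^n\in\X$ are all equal. Its cost is $\sum_e\log|\Omega_e|$, where $\Omega_e=\{\lambda_e:\lambda\in\X\}$. Any one view determines a codeword: if two codewords have the same view at $v$, give one to $v$ and the other to all remaining nodes.

The next lemma restates the normal form of \cite[Lemma 2]{LV}.

\begin{lemma}\label{lm:code}
$C_{AD}(n,M)$ is the least cost of an equality code of size $M$.
\end{lemma}
\begin{proof}
Given a code, identify the inputs with its codewords. For $u<v$, node $u$ sends the label of $uv$ in its codeword. Node $v$ outputs $1$ if some received label differs from the label in its own codeword. All outputs are $0$ exactly when the codewords are compatible, that is, equal.

Given a protocol $P$, let $\lambda_e(x)$ be the transcript of link $e$ when all inputs are $x$. Suppose $\lambda(x_1),\dots,\lambda(x_n)$ are compatible. By induction on the steps, in the run on $(x_1,\dots,x_n)$ each node $v$ sends and receives the same symbols as in the run on $(x_v,\dots,x_v)$. All nodes therefore output $0$, so $x_1=\dots=x_n$. It follows that the $\lambda(x)$ are distinct and form an equality code. Its cost is at most $C(P)$.
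\end{proof}

\section{A Building Block on Four Nodes}\label{sec:block}
Let $n\ge4$, and put
\[
N=\binom n3,\qquad L=14N,\qquad Q=D^L,
\]
where $D\ge4$ is a power of two to be chosen later. A \emph{word} is an element of $\Z_Q$, identified with an integer in $\{0,\dots,Q-1\}$.

\subsection{Layers}
Our labelings are sequences of layers. A \emph{layer} $F$ of width $t$ gives each link $e$ a vector $F_e\in\Z_Q^t$. The label of $e$ is the list of its vectors in all the layers.

Each layer comes with an ordering of the nodes, whose first node $r$ is the \emph{root}. The vectors on the links at $r$ are free. Every other link has a \emph{rule}, which expresses its vector in terms of the free vectors and the earlier layers. For non-root nodes $u$ and $v$, with $u$ before $v$, the \emph{standard rule} is
\begin{equation}\label{eq:standard}
F_{uv}=F_{rv}-F_{ru}.
\end{equation}
A labeling is \emph{valid} if it obeys all rules of all layers.

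A layer is \emph{invertible} if, once the earlier layers are fixed, the $n-1$ vectors that the rules assign to the links at any one node determine the $n-1$ free vectors. A non-root node $v$ sees $F_{rv}$, so it recovers $F_{ru}$ whenever $uv$ has the standard rule. In particular, a layer with only standard rules is invertible.

\begin{lemma}\label{lm:views}
Suppose all layers are invertible and their total width is $w$. For each node $v$, the map $\lambda\mapsto\lambda|_v$ is a bijection from the valid labelings to $\Z_Q^{(n-1)w}$.
\end{lemma}
\begin{proof}
There are $Q^{(n-1)w}$ valid labelings, one for each choice of the free vectors. The view of $v$ determines the layers one after another, so the map is injective.
\end{proof}

Thus sending every label once costs exactly $n/2$ times the logarithm of the number of valid labelings, however many layers there are. Our task is to find an equality code that contains a large fraction of the valid labelings.

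A \emph{triangle equation} on a triple $\{u,v,z\}$ of nodes is a condition
\[
f(\lambda_{uv})+f'(\lambda_{uz})+f''(\lambda_{vz})=0\quad\text{in }\Z_Q,
\]
where $f,f',f''$ are arbitrary word-valued functions. A standard rule in a layer of width $t$ consists of $t$ triangle equations.

\subsection{The Norm Test}
Equations over the integers can be enforced by the following form of Behrend's argument.

\begin{lemma}\label{lm:sphere}
For $p=1,2,3$, let $U^p,V^p,W^p$ be real vectors with sum zero. Suppose that each of $\|U^p\|$, $\|V^p\|$, $\|W^p\|$ is independent of $p$. If $U^1=U^2=U$, $V^1=V^3=V$ and $W^2=W^3=W$, then $U+V+W=0$.
\end{lemma}
\begin{proof}
We have
\begin{align*}
\|U+V+W\|^2&=\|U+V\|^2+\|U+W\|^2+\|V+W\|^2-\|U\|^2-\|V\|^2-\|W\|^2\\
&=\|W^1\|^2+\|V^2\|^2+\|U^3\|^2-\|U\|^2-\|V\|^2-\|W\|^2=0.\qedhere
\end{align*}
\end{proof}

Triangle equations hold only modulo $Q$. Fixing their carries would lose a constant factor in the size of the code for each equation. We store the carries in further layers instead.

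\subsection{The Block}
Suppose some layers have been defined, together with $Lt$ triangle equations on one triple. Assume that these equations involve only the layers defined so far and hold for all valid labelings. Rename the nodes so that the triple is $\{1,2,3\}$, with node $4$ any other node. Write the equations as
\begin{equation}\label{eq:given}
a_{12}+a_{13}+a_{23}\equiv0\pmod Q,
\end{equation}
where $a_e\in\{0,\dots,Q-1\}^{Lt}$ is a function of the label of $e$. For any labeling, valid or not, define the \emph{carry}
\[
\kappa=\bigl\lfloor(a_{12}+a_{13}+a_{23})/Q\bigr\rfloor\in\{0,1,2\}^{Lt}.
\]
Whenever $i\in\{1,2,3\}$, we write $j<h$ for the other two members of the triple. The \emph{block} for \eqref{eq:given} consists of the following four new layers, of total width $7t$.

\paragraph{The carry layer.} The layer $R$ has width $t$ and node order $1,2,\dots,n$. Expanding words in base $D$, we regard each $R_e$ as a vector in $\{0,\dots,D-1\}^{Lt}$. The \emph{carry rules} are
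\begin{equation}\label{eq:carry}
R_{jh}\equiv R_{i4}+\kappa\pmod D\qquad(i=1,2,3),
\end{equation}
taken digit by digit. They define $R_{23},R_{24},R_{34}$ from $R_{14},R_{13},R_{12}$, respectively. All other non-root links have the standard rule.

\paragraph{The transfer layers.} For each $i\in\{1,2,3\}$ there is a layer $G^i$ of width $2t$, with node order $i,j,h,4,\dots,n$. Expanding words in base $D^2$, we identify $\Z_Q^{2t}$ with $\{0,\dots,D^2-1\}^{Lt}$. Define two vectors in this set by
\[
\alpha_i=G^i_{i4},\qquad \beta_i=(\alpha_i-R_{i4})\bmod D^2 .
\]
Here each base-$D$ digit of $R_{i4}$ is subtracted from the corresponding base-$D^2$ digit of $\alpha_i$. Both vectors are functions of the label of the single link $i4$. The links $j4$ and $h4$ have the rules
\begin{equation}\label{eq:transfer}
G^i_{ij}+G^i_{j4}=\alpha_i,\qquad G^i_{ih}+G^i_{h4}=\beta_i\qquad\text{in }\Z_Q^{2t}.
\end{equation}
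The first of these is the standard rule. All other non-root links have the standard rule as well. The purpose of \eqref{eq:transfer} is to let node $j$ read $\alpha_i$, and node $h$ read $\beta_i$, from their own links.

\begin{lemma}\label{lm:invertible}
The four layers are invertible. Every rule other than the carry rules consists of triangle equations, one per word, which involve only the layers of the block. Each layer has at most one such rule on any triple.
\end{lemma}
\begin{proof}
For invertibility we need only consider the links with non-standard rules. In $R$, each of the nodes $2,3,4$ lies on one link from each of the pairs $\{12,34\}$, $\{13,24\}$, $\{14,23\}$. The earlier layers determine $\kappa$, so each of these nodes recovers $R_{12},R_{13},R_{14}$ from \eqref{eq:carry}.

In $G^i$, the layer $R$ is among the earlier layers. Node $h$ obtains $\beta_i$ from \eqref{eq:transfer}, and hence $\alpha_i=G^i_{i4}$. Node $4$ sees $\alpha_i$, computes $\beta_i$, and obtains $G^i_{ih}$.

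Apart from \eqref{eq:carry}, the rule for a link is a list of triangle equations on the triple formed by that link and the root. For the second rule in \eqref{eq:transfer}, this is because $\beta_i$ depends only on $G^i_{i4}$ and $R_{i4}$.
\end{proof}

Call a valid labeling \emph{good} for the block if, for $i=1,2,3$, every digit of $R_{i4}$ is at most $D-3$ and every digit of $\alpha_i$ is at least $D$. In a good labeling no digit wraps around, so
\begin{equation}\label{eq:integer}
R_{jh}-R_{i4}=\kappa,\qquad \alpha_i-\beta_i=R_{i4}\qquad\text{in }\Z^{Lt}.
\end{equation}
For any labeling, use the digit vectors to define the following elements of $\Z^{Lt}$:
\[
U_i=a_{ij}+Q\alpha_i,\qquad V_i=a_{ih}-Q\beta_i,\qquad W_i=a_{jh}-QR_{jh}.
\]
By \eqref{eq:given} and \eqref{eq:integer}, a good labeling satisfies
\begin{equation}\label{eq:zero}
U_i+V_i+W_i=Q(\kappa+R_{i4}-R_{jh})=0 .
\end{equation}
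The \emph{signature} of a labeling in the block is the list of the nine integers $\|U_i\|^2,\|V_i\|^2,\|W_i\|^2$, for $i=1,2,3$.

\begin{lemma}\label{lm:block}
Let $\lambda^1,\dots,\lambda^n$ be compatible valid labelings that are good for the block and have the same signature in it. If their merge $\lambda$ satisfies \eqref{eq:transfer} for $i=1,2,3$, then $\lambda$ satisfies the given equations \eqref{eq:given} and the carry rules \eqref{eq:carry}.
\end{lemma}
\begin{proof}
Fix $i$. The labeling $\lambda^j$ is valid and has the same view as $\lambda$ at $j$. Hence, in $\Z_Q^{2t}$,
\[
\alpha_i(\lambda^j)=G^i_{ij}(\lambda^j)+G^i_{j4}(\lambda^j)=G^i_{ij}(\lambda)+G^i_{j4}(\lambda)=\alpha_i(\lambda).
\]
In the same way $\beta_i(\lambda^h)=\beta_i(\lambda)$. Since $\alpha_i$ and $\beta_i$ depend only on the link $i4$, they also take these values in $\lambda^i$. Each remaining term in $U_i$, $V_i$, $W_i$ depends only on the link $ij$, $ih$, $jh$, respectively. Therefore
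\begin{gather*}
U_i(\lambda^i)=U_i(\lambda^j)=U_i(\lambda),\qquad V_i(\lambda^i)=V_i(\lambda^h)=V_i(\lambda),\\
W_i(\lambda^j)=W_i(\lambda^h)=W_i(\lambda).
\end{gather*}
The labelings $\lambda^i,\lambda^j,\lambda^h$ satisfy \eqref{eq:zero} and have the same signature. By Lemma~\ref{lm:sphere}, $U_i(\lambda)+V_i(\lambda)+W_i(\lambda)=0$.

The second identity in \eqref{eq:integer} concerns only the link $i4$. It holds for $\lambda^i$, and so it holds for $\lambda$. Consequently $\lambda$ satisfies
\[
a_{12}+a_{13}+a_{23}=Q\,(R_{jh}-R_{i4})\qquad\text{in }\Z^{Lt}.
\]
This gives \eqref{eq:given}. It also gives $\kappa(\lambda)=R_{jh}(\lambda)-R_{i4}(\lambda)$, which implies the $i$-th carry rule.
\end{proof}

\section{MEQ-AD$(n,M)$ for $n\ge4$}\label{sec:general}
We now prove Theorem~\ref{thm:upper}. Let $k=\lceil\log M\rceil$. If $k<n$, sending all inputs to node $n$ takes fewer than $n^2$ bits. So assume $k\ge n$. Let $J=\lceil\log k\rceil+1$, and let $D$ be the least power of two with
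\[
D\ge18NLJk .
\]
For an integer $1\le t\le k$, to be chosen at the end, put $t_\ell=\lceil t/2^\ell\rceil$.

We arrange the layers in levels $0,1,\dots,J$, so that level $\ell$ has total width at most $Lt_\ell$. The \emph{equations of level $\ell$} are the triangle equations that make up its rules, the carry rules excepted.
\begin{itemize}
\item Level $0$ is a single layer of width $Lt$ with standard rules.
\item Suppose level $\ell<J$ has been defined. It has at most $Lt_\ell$ equations on each triple, by Lemma~\ref{lm:invertible} and the bound on its width. Pad them with the equation $0=0$ to exactly $Lt_\ell$. Level $\ell+1$ consists of one block for each of the $N$ triples. Its width is $7Nt_\ell=Lt_\ell/2\le Lt_{\ell+1}$, as required.
\end{itemize}
There are $NJ$ blocks. Since $t_{J-1}=1$, level $J$ has width $L/2$. The total width is
\[
w(t)=Lt+\frac L2\sum_{\ell=0}^{J-1}\lceil t/2^\ell\rceil .
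\]
Consider the valid labelings that are good for every block. Put two of them in the same \emph{class} if they have the same signature in every block and agree on all layers of level $J$.

\begin{lemma}\label{lm:class}
Every class is an equality code.
\end{lemma}
\begin{proof}
Let $\lambda^1,\dots,\lambda^n$ be compatible members of a class, with merge $\lambda$. On level $J$, the merge coincides with $\lambda^1$. The equations of level $J$ involve only that level, so $\lambda$ satisfies them.

Suppose $\lambda$ satisfies the equations of level $\ell+1$. These include \eqref{eq:transfer} for each block of that level. By Lemma~\ref{lm:block}, $\lambda$ satisfies the carry rules of level $\ell+1$ and the equations of level $\ell$. By downward induction $\lambda$ obeys every rule, so it is valid.

For each $v$, the valid labelings $\lambda$ and $\lambda^v$ have the same view at $v$. By Lemma~\ref{lm:views} they are equal.
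\end{proof}

\begin{lemma}\label{lm:size}
Let $A=27NJ+\binom n2L/2$. Some class has at least $\frac12Q^{(n-1)w(t)-A}$ members.
\end{lemma}
\begin{proof}
Choose a valid labeling uniformly at random. By Lemma~\ref{lm:views}, the label of each link is uniform. A given digit of $R_{i4}$ therefore exceeds $D-3$ with probability $2/D$, and a given digit of $\alpha_i$ is below $D$ with probability $1/D$. There are $NJ$ blocks, three values of $i$, and at most $Lk$ digit positions. So the labeling fails to be good for some block with probability at most $9NJLk/D\le1/2$.

All entries of $U_i,V_i,W_i$ have absolute value less than $QD^2$. Each squared norm is thus a nonnegative integer less than $LkQ^2D^4\le Q^2D^5\le Q^3$. The signatures take at most $Q^{27NJ}$ values altogether, and level $J$ takes at most $Q^{\binom n2L/2}$ values. Hence there are at most $Q^A$ classes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
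Let $t$ be the least positive integer with
\begin{equation}\label{eq:choice}
(n-1)\,w(t)\log Q\ge k+1+A\log Q .
\end{equation}
To see that $t\le k$, note that $J\le k$ and $n\le k$ give $A\le2Lk+(n-1)Lk/4$. Since $w(k)\ge Lk$ and $n\ge4$, we get $(n-1)w(k)-A\ge Lk/4\ge k+1$.

By Lemmas~\ref{lm:class} and~\ref{lm:size}, some class is an equality code with at least $2^k\ge M$ members. Keep $M$ of them and use the protocol of Lemma~\ref{lm:code}. It sends $w(t)\log Q$ bits on each link, in one round.

Inequality \eqref{eq:choice} fails at $t-1$, where $w(0)=0$. Also $w(t)-w(t-1)\le L(1+J/2)$. Hence
\[
(n-1)\,w(t)\log Q\le k+1+\bigl(A+nL(1+J/2)\bigr)\log Q .
\]
The factor in parentheses is $O(n^5\log k)$. Since $n\le k$, we have $\log D=O(\log k)$, and so $\log Q=O(n^3\log k)$. The total number of bits is
\[
\binom n2w(t)\log Q\le\frac n2\bigl(k+O(n^8\log^2k)\bigr)=\frac n2\log M+O\bigl(n^9(\log\log M)^2\bigr).\qedhere
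\]
\end{proof}

\section{About MEQ-CD}\label{sec:CD}
As shown in \cite{LV},
\[
C_{AD}(n,M)\le C_{CD}(n,M)\le C_{AD}(n,M)+n-2 .
\]
Indeed, node $1$ always outputs $0$ in the protocol of Lemma~\ref{lm:code}, and nodes $2,\dots,n-1$ can forward their outputs to node $n$ in a second round. So for every fixed $n\ge4$, as $M\to\infty$,
\[
\Omega(\log^*M)\le C_{CD}(n,M)-\frac n2\log M\le O\bigl((\log\log M)^2\bigr).
\]

\section{Conclusion}
For any fixed number $n\ge4$ of nodes, the overhead of equality testing in a complete network is unbounded, but at most polylogarithmic in the input length. Its exact order remains open. So does the best dependence on $n$, since Theorem~\ref{thm:upper} is weaker than the bound of \cite{AES} when $n$ is large in terms of $\log M$.

Our upper bound does not cover $n=3$, because the carry layer needs two disjoint links. An equality code for three nodes with overhead $\Delta$ has $|\Omega_e|\,|\Omega_{e'}|\ge M$ for any two links, and hence $|\Omega_e|\le2^\Delta\sqrt M$ for each link. Its codewords form $M$ edge-disjoint triangles in a graph on at most $3\cdot2^\Delta\sqrt M$ vertices with no other triangles. An overhead of $o(\sqrt{\log M})$ for three nodes would therefore improve on the Behrend-type bound for the Ruzsa--Szemer\'edi problem \cite{RS}.

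\appendix
\section{Entropy Lower Bound for MEQ-AD$(n,M)$}\label{app:lower}
We prove Theorem~\ref{thm:lower} by adapting Fox's entropy increment argument \cite{Fox}, in the form given by Conlon and Fox \cite{CF}. It uses the weak regularity lemma of Frieze and Kannan \cite{FK}, which we include in the version we need.

\begin{lemma}\label{lm:FK}
Let $f$ be a $[0,1]$-valued function on a product of finite probability spaces $B_1,\dots,B_d$, and let $\eta>0$. There are partitions of the $B_i$, each with at most $2^{1/\eta^2}$ parts, with the following property. If $f'$ is the conditional expectation of $f$ on the product of any refinements of these partitions, then
\[
\Bigl|\E\,(f-f')\prod_i\phi_i\Bigr|\le2\eta\qquad\text{for all }\phi_i:B_i\to[0,1].
\]
\end{lemma}
\begin{proof}
Start with trivial partitions, and let $\bar f$ be the current conditional expectation. If some product set $S$ has $|\E(f-\bar f)1_S|>\eta$, split each partition by the corresponding side of $S$. By the Cauchy--Schwarz inequality this raises $\E\bar f^2$ by more than $\eta^2$, so the process stops within $1/\eta^2$ steps.

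At the end, multilinearity gives $|\E(f-\bar f)\prod\phi_i|\le\eta$ for all $[0,1]$-valued $\phi_i$. Let $\phi_i'$ be the conditional expectation of $\phi_i$ on the refined partition of $B_i$. Then $\E(f'-\bar f)\prod\phi_i=\E(f-\bar f)\prod\phi_i'$, which also has absolute value at most $\eta$.
\end{proof}

Let $n\ge3$, and fix an equality code of size $M$ and cost $\frac n2\log M+\Delta$. Let $Y$ be a uniformly random codeword. Each view determines $Y$, so the entropy $H(Y|_v)$ equals $\log M$ for all $v$. By subadditivity, $\sum_eH(Y_e)\ge\frac n2\log M$. It follows that $\Delta\ge0$ and
\begin{equation}\label{eq:flat}
H(Y_e)\ge\log|\Omega_e|-\Delta\qquad\text{for every link }e.
\end{equation}

Let $\PP$ consist of a partition of each $\Omega_e$, and let $Z_e$ be the part containing $Y_e$. A \emph{cell} at $v$ is a product of parts, one for each link at $v$. Define
\[
I_v(\PP)=\sum_{e\ni v}H(Z_e)-H(Z|_v),\qquad I(\PP)=\sum_vI_v(\PP).
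\]
We have $I=0$ for the trivial partitions and $I\le2\Delta$ for the partitions into singletons.

Form a random labeling $Y^*$ by first drawing $Z=(Z_e)_e$, and then drawing each $Y^*_e$ independently from the law of $Y_e$ conditioned on its part $Z_e$. Let $p_v$ and $q_v$ be the laws of $Y|_v$ and $Y^*|_v$. For a refinement $\PP'$ of $\PP$, let $p'_v$ and $q'_v$ be the induced laws on the cells of $\PP'$ at $v$. If such a cell $z'$ lies in the cell $z$ of $\PP$, then
\[
q'_v(z')=p_v(z)\prod_{e\ni v}\frac{\Pr[Y_e\in z'_e]}{\Pr[Y_e\in z_e]} .
\]
Taking logarithms, we find that the relative entropy is
\begin{equation}\label{eq:KL}
\mathrm{KL}(p'_v\,\|\,q'_v)=I_v(\PP')-I_v(\PP).
\end{equation}
In particular $I_v$ does not decrease under refinement. Hence $0\le I(\PP)\le2\Delta$ and $\mathrm{KL}(p_v\|q_v)\le2\Delta$.

Set
\[
K=2^{8n(2\Delta+1)},\qquad \eta=\frac1{2^{n+4}nK^n},\qquad s_0=\lceil\eta^{-2}\rceil .
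\]

\begin{lemma}\label{lm:increment}
Suppose each partition in $\PP$ has at most $s$ parts, where $s\ge s_0$ and $\log M\ge s^2$. Then some refinement $\PP'$, with at most $2^{s^n}$ parts per link, has $I(\PP')>I(\PP)+1/(128n)$.
\end{lemma}
\begin{proof}
Let $g_v=p_v/q_v$, taken to be $0$ where $q_v=0$, and let $f_v=\min(g_v,K)$. Conditioned on any cell at $v$ of positive probability, $q_v$ is a product measure. Apply Lemma~\ref{lm:FK} to $f_v/K$ in every such cell, for every $v$, and let $\PP'$ be the common refinement. A part of $\PP$ is a side of at most $2s^{n-2}$ cells. So $\PP'$ has at most $s\cdot2^{2s^{n-1}}\le2^{s^n}$ parts per link.

Let $f'_v$ and $g'_v$ be the conditional expectations of $f_v$ and $g_v$, under $q_v$, on the cells of $\PP'$. Then $g'_v=p'_v/q'_v$. In the expectations below, each function with subscript $v$ is evaluated at $Y^*|_v$. We bound $\E\prod_vf'_v$ from above, and then from below under the assumption that the lemma fails.

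\emph{The upper bound.} Choose $e$ with $|\Omega_e|$ largest, so that $\log|\Omega_e|\ge(\log M)/n$. Choose a most likely label in each part of $\PP$ on $e$, and let $\pi$ be the probability that $Y_e$ is one of these at most $s$ labels. Then $H(Y_e)\le1+\log s+(1-\pi)\log|\Omega_e|$. By \eqref{eq:flat}, and since $\Delta+1\le s$,
\[
\pi\le\frac{n(\Delta+1+\log s)}{\log M}\le\frac{2n}{s}\le2n\eta .
\]
If $\prod_vf_v>0$, every view of $Y^*$ is the view of a codeword. These codewords are compatible, so $Y^*$ is itself a codeword. Since $n\ge3$, there is a node $u\notin e$. Given $Z$ and $Y^*|_u$, at most one value of $Y^*_e$ allows $Y^*$ to be a codeword. Thus $Y^*$ is a codeword with probability at most $\pi$, and $\E\prod_vf_v\le2n\eta K^n$.

Now replace the factors $f_v$ by $f'_v$, one at a time. When replacing the factor of $v$, condition on $Z$ and on the labels of the links not at $v$. The factor of any other node $u$ becomes a $[0,K]$-valued function of $Y^*_{uv}$ alone. By Lemma~\ref{lm:FK}, each replacement changes the expectation by at most $2\eta K^n$. Therefore
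\begin{equation}\label{eq:few}
\E\prod_vf'_v\le4n\eta K^n=2^{-n-2}.
\end{equation}

\emph{The lower bound.} Since $x\log(1/x)\le1$ on $[0,1]$, the positive part of $\log g_v$ has mean at most $2\Delta+1$ under $p_v$. By Markov's inequality,
\[
\E|g'_v-f'_v|=\E(g_v-f_v)\le p_v(g_v>K)\le\frac{2\Delta+1}{\log K}=\frac1{8n}.
\]
Suppose $I(\PP')-I(\PP)\le1/(128n)$. By \eqref{eq:KL}, Pinsker's inequality and the Cauchy--Schwarz inequality,
\[
\sum_v\E|g'_v-1|\le\sum_v\sqrt{2\bigl(I_v(\PP')-I_v(\PP)\bigr)}\le\frac18 .
\]
Hence $\sum_v\E|f'_v-1|\le1/4$. With probability at least $1/2$, all the $f'_v$ are then at least $1/2$. So $\E\prod_vf'_v\ge2^{-n-1}$, contradicting \eqref{eq:few}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s_{i+1}=2^{s_i^n}$ and $m=\lfloor256n\Delta\rfloor$. If $\log M\ge s_m^2$, we can apply Lemma~\ref{lm:increment} $m+1$ times, starting from the trivial partitions. This gives $I>(m+1)/(128n)>2\Delta$, which is impossible. Hence $M<2^{s_m^2}\le s_{m+1}$.

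For $s\ge s_0\ge2^{2n+8}$ we have $s^n\le2^s$, so $\log^*s_{i+1}\le\log^*s_i+2$. Also $\log s_0=O(n^2(\Delta+1))$, which gives $\log^*s_0=O(n(\Delta+1))$. Therefore
\[
\log^*M\le\log^*s_0+2(m+1)=O\bigl(n(\Delta+1)\bigr),
\]
with an absolute implied constant. The theorem follows from Lemma~\ref{lm:code}.
\end{proof}

\end{document}
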